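\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Uball}{\mathbb B}
\newcommand{\Lin}{\mathcal L}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\SFP}{{\rm SFP}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\capp}{cap}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
\newcommand{\exc}[2]{{\rm exc}(#1;#2)}
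\newcommand{\haus}[2]{{\rm haus}(#1;#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sard-type theorems for the H\"older stability of\\
parameterized split feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solution map of a parameterized split feasibility problem is known to
inherit the Lipschitzian properties of its data under a dual regularity
condition. This condition necessarily fails on the boundary of the solvability
region. The present paper determines what remains true, generically, with no
qualification condition and with no smoothness or algebraic structure. The data
are arbitrary compact convex sets and matrices, depending in a Lipschitz way on
a parameter in a metric space of box dimension $k$. After almost every affine
perturbation of the operator, the same for the whole family, the parameters at
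which an error bound or the continuity of the solution map fails with H\"older
exponent $\alpha$ form a set of Hausdorff dimension at most
$k-\max\{1,2-2\alpha\}$. If the data depend convexly on $p\in\R^k$, the bound
improves to $k-\max\{1,3-4\alpha\}$. When the bound is negative, the estimates
hold with a single constant on the entire solvability region. Both bounds are
sharp. Convergence rates for polyhedral approximations and for the CQ algorithm
follow.
\end{abstract}

\section{Introduction}

A split feasibility problem, in the sense of Censor and Elfving \cite{CenElf},
asks for a point of a convex set that a given linear operator sends into another
convex set. Let the data depend on a parameter $p$ in a metric space $(P,d_P)$,
through maps $C:P\rightrightarrows\R^n$, $Q:P\rightrightarrows\R^m$ and
$A:P\to\Lin(\R^n,\R^m)$. One obtains the family
$$
  \hbox{find } x\in C(p):\ A(p)x\in Q(p),   \leqno (\SFP_p)
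$$
whose solution sets define a multifunction $\Sigma:P\rightrightarrows\R^n$.

Huong, Xu and Yen \cite{HuXuYe} characterized the Aubin property of $\Sigma$ at
nonzero solutions when the parameter is the matrix itself. For general families,
and in Banach spaces, Uderzo \cite{Uder26} proved that $\Sigma$ inherits each of
the main Lipschitzian properties of the data under a dual regularity condition
(DRC) or its global version. First-order approximations of $\Sigma$ are studied
in \cite{Uder26b}.

Since (DRC) implies that all nearby problems are solvable
\cite[Theorem 3.1]{Uder26}, it fails at every boundary point of $\dom\Sigma$.
Small changes of the data do not remove such points: a family that passes from
solvable to unsolvable problems has to cross them. Two questions therefore
arise. How large is the set of parameters left out by the Lipschitzian theory,
and how unstable is $\Sigma$ there? They also bear on a question raised in
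\cite[Section 1]{Uder26}, namely whether and how the solutions of polyhedral
approximations of a problem converge.

For a prescribed family there need be no H\"older estimate at all at a boundary
parameter (Example \ref{ex:flat}). In the spirit of Sard's theorem, the present
paper considers the families
$$
  \hbox{find } x\in C(p):\ (A(p)+B)x\in Q(p)+b,   \leqno (\SFP_p^{B,b})
$$
where the pair $(B,b)\in\Lin(\R^n,\R^m)\times\R^m$ does not depend on $p$ and
may be taken arbitrarily small. Let $\Sing_\alpha$ be the set of
$p\in\dom\Sigma$ at which either the error bound or the continuity of $\Sigma$
fails with H\"older exponent $\alpha$ (Definition \ref{def:stable}). If $P$ has
dimension $k$, the main results state that, for almost every $(B,b)$,
$$
\boxed{
\begin{array}{ll}
 \dim_H\Sing_\alpha\le k-\max\{1,\,2-2\alpha\} & \hbox{for Lipschitz dependence on } p,\\[1mm]
 \dim_H\Sing_\alpha\le k-\max\{1,\,3-4\alpha\} & \hbox{for convex dependence on } p,
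\end{array}}
$$
and that both bounds are sharp. The two lines correspond to the two settings of
\cite[Sections 3 and 4]{Uder26}. Thus Lipschitz stability is lost only in
codimension one. H\"older stability is lost altogether only in codimension two,
or three under convex dependence. Below these thresholds the estimates are
uniform up to and including the boundary of $\dom\Sigma$. For instance, every
exponent $\alpha<1/2$ is valid along any Lipschitz path of problems, and every
$\alpha<1/4$ is valid for any convex family with two parameters.

The closest earlier work belongs to three lines of research.
\begin{itemize}
\item {\it Error bounds without qualification conditions.} H\"older bounds are
known for linear matrix inequalities \cite{Sturm}, convex polynomial systems
\cite{BoLiYa} and cones with known facial structure \cite{LiLoPo}; see also the
framework of \cite{LiuLou}. They concern one problem at a time, and their
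exponents come from the special form of the sets. The exponents found here hold
for all compact convex sets and depend on neither $n$ nor $m$.

\item {\it Genericity theorems.} Transversality after almost every translation
is known for semialgebraic sets \cite{DrIoLe}, and it is elementary for convex
ones. It accounts for the term $1$ in the two formulae, but it gives no
information at the parameters where transversality fails. The passage from
covering numbers to dimension bounds and H\"older estimates follows a pattern
familiar from \cite{Yomdin,HunKal}.

\item {\it Segments on convex surfaces.} Ewald, Larman and Rogers \cite{EwLaRo}
proved that the directions of the segments in the boundary of a convex body form
a null set, and that almost all shadow boundaries are sharp; see
\cite[Section 2.3]{Schn} and \cite{Jott} for developments. Proposition
\ref{pro:key} below is a quantitative result of this type, and it relies on
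their method of covering by caps.
\end{itemize}

\subsection{Outline, methodology and contributions}

Section \ref{Sect:2} rewrites the family as the intersection of a moving convex
set with one affine subspace. Instability can occur only where the subspace
nearly touches the set along a long segment. In Section \ref{Sect:3} it is shown
that contact within $\eps$ along a length $\ell$ occurs for a set of pairs
$(B,b)$ of measure $O(\eps^2/\ell^2)$. This yields the first formula (Theorem
\ref{thm:metric}). Its sharpness is proved by means of infinite Minkowski sums
of rotating polygons, and consequences for solution methods are drawn.

Section \ref{Sect:4} contains the second formula (Theorem \ref{thm:convex}).
Its proof thickens the family in the parameter, so that a single unstable
parameter produces a whole spherical cap of unstable ones. Sharpness is obtained
by placing the rotating polygons over a Cantor set, in the manner of Whitney's
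example \cite{Whit}.

\subsection{Notations}

Euclidean norms are written $|\cdot|$, operator norms $\|\cdot\|$, closed unit
balls $\Uball$, and Lebesgue measure $\vol$; $\N=\{1,2,\dots\}$. The excess of a
set $S$ over $S'$ is $\exc{S}{S'}=\sup_{x\in S}\dist{x}{S'}$, and
$\haus{S}{S'}$ is the Hausdorff distance. Hausdorff dimension is denoted by
$\dim_H$, with $\dim_H\varnothing=-\infty$. The upper box dimension
$\overline{\dim}_BP$ is the infimum of those $k$ for which $P$ has $\eps$-nets
of $O(\eps^{-k})$ points as $\eps\to0$. Standard facts on these dimensions can
be found in \cite{Falc}. A multifunction is {\it convex} if its graph is convex.
The notation $f\lesssim g$ means $f\le cg$, with a constant $c$ independent of
the scales and indices that vary in the argument.

\section{Preliminaries}\label{Sect:2}

The following assumptions are in force in all the results:
\begin{itemize}
\item[$(a_0)$] $(P,d_P)$ is a compact metric space;
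\item[$(a_1)$] $C$ and $Q$ have nonempty compact convex values and are Lipschitz
for the Hausdorff distance;
\item[$(a_2)$] $A:P\to\Lin(\R^n,\R^m)$ is Lipschitz.
\end{itemize}
For local questions, closed convex-valued data with the Aubin property can be
brought into the form $(a_1)$ by intersecting them with small balls (see
\cite[Section 3E]{DonRoc}).

\subsection{H\"older stability}

From now on $\Sigma$ is the solution map of $(\SFP_p^{B,b})$. The dependence on
$(B,b)$ is mostly left out of the notation. As in \cite{Uder26}, infeasibility
is measured by the merit function
$$
  \nu(p,x)=\dist{(A(p)+B)x}{Q(p)+b}+\dist{x}{C(p)}.
$$

\begin{definition}\label{def:stable}
Let $\alpha\in(0,1]$. The family $(\SFP_p^{B,b})$ is {\it $\alpha$-stable} at
$p\in\dom\Sigma$ if there is $c>0$ such that
\begin{align}
  \dist{x}{\Sigma(p)}&\le c\,[\nu(p,x)+\nu(p,x)^\alpha],
     &&\forall x\in\R^n, \label{in:erbo}\\
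  \haus{\Sigma(q)}{\Sigma(p)}&\le c\,d_P(q,p)^\alpha,
     &&\forall q\in\dom\Sigma. \label{in:hold}
\end{align}
It is {\it uniformly $\alpha$-stable} if one constant $c$ serves for all
$p\in\dom\Sigma$. The set of $p\in\dom\Sigma$ at which the family is not
$\alpha$-stable is denoted by $\Sing_\alpha$.
\end{definition}

Inequality (\ref{in:hold}) contains the H\"older versions of calmness and of
upper and lower Lipschitz semicontinuity, relative to $\dom\Sigma$. In the
uniform case it contains that of the Aubin property as well. Both notions of
stability become weaker as $\alpha$ decreases.

\subsection{Reduction to sections of a moving convex set}

Define
$$
  Z(p)=\{(x,\,y-A(p)x):\ x\in C(p),\ y\in Q(p)\}\subseteq\R^{n+m},
  \qquad T_B(x,y)=Bx-y.
$$
The multifunction $Z$ is Lipschitz, has compact convex values, and does not
depend on $(B,b)$. The set $\Sigma(p)$ is the projection of
$Z(p)\cap T_B^{-1}(b)$ onto $\R^n$.

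For any nonempty compact convex $Z\subseteq\R^{n+m}$, any
$T\in\Lin(\R^{n+m},\R^m)$ and any $b\in\R^m$, put
$$
  \delta(Z;T,b)=\min_{|u|=1}\ \max_{z\in Z}\ \ip{u}{Tz-b},
  \qquad Z[t]=\{z\in Z:\ |Tz-b|\le t\}.
$$
Then $b\in TZ$ if and only if $\delta(Z;T,b)\ge0$. In that case $\delta(Z;T,b)$
is the radius of the largest ball in $TZ$ centred at $b$. The function
$\delta(p)=\delta(Z(p);T_B,b)$ is Lipschitz on $P$, and
$\dom\Sigma=\{p:\delta(p)\ge0\}$. The parameters in
$$
  \Delta=\{p\in P:\ \delta(p)=0\}
$$
will be called {\it degenerate}.

\begin{definition}
Let $\eps,\ell>0$. The set $Z$ is {\it $(\eps,\ell)$-flat} for $(T,b)$ if
$\delta(Z;T,b)\le\eps$ and $Z[\eps]$ contains two points at distance at least
$\ell$.
\end{definition}

For fixed $Z$ this is a closed condition on $(T,b)$. Given $(B,b)$ and $\alpha$,
set
$$
  \eps_j=2^{-j},\qquad
  F_j=\{p\in P:\ Z(p)\hbox{ is $(\eps_j,\eps_j^\alpha)$-flat for }(T_B,b)\}.
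$$
The next lemma starts from Robinson's convex combination argument \cite{Robi}.

\begin{lemma}\label{lem:red}
Let $(B,b)$ and $\alpha\in(0,1]$ be given. Then:
\begin{itemize}
\item[(t)] every $p\in\Sing_\alpha$ belongs to $\Delta\cap F_j$ for infinitely
many $j$;
\item[(tt)] if $\Delta=\varnothing$, or if $F_j=\varnothing$ for all large $j$,
the family is uniformly $\alpha$-stable.
\end{itemize}
\end{lemma}

\begin{proof}
For $p\in\dom\Sigma$ define
$$
  M(p)=\sup\{t^{-\alpha}\diam Z(p)[t]:\ t>0,\ t\ge\delta(p)\}.
$$
We claim that, if $M(p)<\infty$, then
\begin{equation}\label{in:Zerbo}
  \dist{z}{Z(p)[0]}\le M(p)\,|T_Bz-b|^\alpha,\qquad\forall z\in Z(p).
\end{equation}
Let $\eps=|T_Bz-b|>0$ and $\delta=\delta(p)$. If $\delta\le\eps$, the claim
holds because $Z(p)[\eps]$ contains both $z$ and the nonempty set $Z(p)[0]$. If
$\delta>\eps$, choose $z'\in Z(p)$ with $T_Bz'-b=-(\delta/\eps)(T_Bz-b)$. Then
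$z,z'\in Z(p)[\delta]$, and $z''=(\delta z+\eps z')/(\delta+\eps)$ lies in
$Z(p)[0]$. Hence
$|z-z''|\le(\eps/\delta)M(p)\delta^\alpha\le M(p)\eps^\alpha$.

Given $x\in\R^n$, let $\hat x$ be its projection onto $C(p)$, and let $\hat y$
be the projection of $(A(p)+B)\hat x-b$ onto $Q(p)$. The point
$z=(\hat x,\hat y-A(p)\hat x)\in Z(p)$ satisfies
$|T_Bz-b|\le(1+\|A(p)+B\|)\nu(p,x)$. So (\ref{in:Zerbo}) gives (\ref{in:erbo})
with $c\lesssim1+M(p)$. Since $\nu(p,x)\lesssim d_P(q,p)$ for $x\in\Sigma(q)$,
it follows that
\begin{equation}\label{in:exc}
  \exc{\Sigma(q)}{\Sigma(p)}\lesssim(1+M(p))\,d_P(q,p)^\alpha,
  \qquad\forall q\in\dom\Sigma.
\end{equation}
In particular, the family is uniformly $\alpha$-stable if $M$ is bounded on
$\dom\Sigma$.

If $\delta(p)>0$, then $M(q)\le\delta(q)^{-\alpha}\diam Z(q)$ is bounded for $q$
near $p$. For these $q$, (\ref{in:exc}) can be used in both directions and gives
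(\ref{in:hold}). For the other $q$, (\ref{in:hold}) holds by boundedness. If
$\delta(p)=0$ and $M(p)<\infty$, then $Z(p)[0]$ and $\Sigma(p)$ are singletons,
so (\ref{in:exc}) is already (\ref{in:hold}). Therefore $p\in\Sing_\alpha$
forces $p\in\Delta$ and $M(p)=\infty$.

Suppose that $p\in\dom\Sigma$ and $p\notin F_j$ for all $j\ge j_0$. For positive
$t\in[\delta(p),\eps_{j_0}]$, choose $j\ge j_0$ with $t\le\eps_j<2t$. Then
$\diam Z(p)[t]\le(2t)^\alpha$. Thus
$M(p)\le\max\{2,\eps_{j_0}^{-\alpha}\diam Z(p)\}$. This proves (t) and the
second case of (tt). Finally, if $\Delta=\varnothing$, then $\delta$ is bounded
away from $0$ on the compact set $\dom\Sigma$, so $M$ is bounded.
\end{proof}

\begin{remark}\label{rem:DRC}
If $\delta(\bar p)>0$, then (DRC) holds near $(\bar p,\bar x)$ for every
$\bar x\in\Sigma(\bar p)$. Indeed, put $\tilde A=A(p)+B$. Let $x^*$ be normal to
$C(p)$ at the projection $\hat x$ of $x$, and let $y^*\ne0$ be normal to
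$Q(p)+b$ at the projection $\hat y$ of $\tilde Ax$. Choose $x_1\in C(p)$ and
$y_1\in Q(p)+b$ with $\tilde Ax_1-y_1=-\delta(p)y^*/|y^*|$. Then
$$
 \ip{\tilde A^*y^*+x^*}{\hat x-x_1}\ge|y^*|\,(\delta(p)-|\tilde A\hat x-\hat y|).
$$
For $(p,x)$ near $(\bar p,\bar x)$ this gives
$|y^*|\lesssim|\tilde A^*y^*+x^*|$, and hence
$\max\{|x^*|,|y^*|\}\lesssim|\tilde A^*y^*+x^*|$. The last inequality, which is
trivial for $y^*=0$, implies (DRC).
\end{remark}

\subsection{Tools from convex geometry}

Let $K\subseteq\R^d$ be compact and convex. In this subsection constants depend
only on $d$. For $t>0$ and a unit vector $u$, define
$$
  L_t(K)=\{z\in K:\ \dist{z}{\bd K}\le t\},\qquad
  \capp(K,u,t)=\Bigl\{z\in K:\ \ip uz\ge\max_K\ip u\cdot-t\Bigr\}.
$$
Every cap of depth $t$ lies in the layer $L_t(K)$. If $K'\subseteq K$ is compact
and convex, then $K'\cap L_t(K)\subseteq L_t(K')$. The volume of the layer is at
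most $t$ times the surface area, so
\begin{equation}\label{in:layer}
  \vol L_t(K)\lesssim t\,r^{d-1}\qquad\hbox{if }\diam K\le r.
\end{equation}
Two more classical facts will be used (see \cite{Schn}). The Rogers--Shephard
inequality gives $\vol(K-K)\lesssim\vol K$. By John's theorem, if $K$ has
interior points, there are a point $o$ and an ellipsoid $E$ centred at the
origin with $o+E\subseteq K\subseteq o+dE$.

The following lemma is a form of the cap covering theorem of
\cite{EwLaRo,BarLar}. A proof is included for completeness.

\begin{lemma}\label{lem:caps}
Let $K\subseteq\R^d$ be compact and convex, with interior points and
$\diam K\le r$, and let $t,\ell>0$. There is a countable family $\mathcal H$ of
compact convex subsets of $K$, each of diameter $\lesssim\ell$, such that
$\sum_{H\in\mathcal H}\vol H\lesssim t\,r^{d-1}$ and every segment of length
$\ell$ lying in a cap of depth $t$ lies in some $H\in\mathcal H$.
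\end{lemma}

\begin{proof}
For each unit vector $u$ choose $o_u$ and $E_u$ with
$o_u+E_u\subseteq\capp(K,u,t)\subseteq o_u+dE_u$. Take a maximal family $(u_i)$
for which the sets $o_{u_i}+\frac12E_{u_i}$ are pairwise disjoint. It is
countable, and $\sum_i\vol E_{u_i}\lesssim t\,r^{d-1}$ by (\ref{in:layer}). Put
$H_i=\capp(K,u_i,(2d+2)t)$. The homothety of ratio $1/(2d+2)$ centred at a
maximizer of $\ip{u_i}\cdot$ on $K$ maps $H_i$ into $\capp(K,u_i,t)$. Hence
$\sum_i\vol H_i\lesssim t\,r^{d-1}$.

Given $u$, maximality provides an index $i$ and a point
$z_0\in(o_u+\frac12E_u)\cap\capp(K,u_i,t)$. The affine function
$f=\max_K\ip{u_i}\cdot-\ip{u_i}\cdot$ is nonnegative on $K$, and $f(z_0)\le t$.
For $z\in\capp(K,u,t)$, the point $z_0-(z-z_0)/(2d+1)$ lies in
$o_u+E_u\subseteq K$. Evaluating $f$ there gives $f(z)\le(2d+2)f(z_0)$. Thus
$\capp(K,u,t)\subseteq H_i$.

Tile $\R^d$ by closed cubes $J$ of side $\ell$, and let $\mathcal H$ consist of
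the sets $H_i\cap(J+\ell\Uball)$. The sets $J+\ell\Uball$ have bounded overlap,
so the volume bound persists. A segment of length $\ell$ in $H_i$ with an
endpoint in $J$ lies in $H_i\cap(J+\ell\Uball)$.
\end{proof}

\section{H\"older stability of $\Sigma$ with parameters in a metric space}\label{Sect:3}

\subsection{The measure of the flat configurations}

For $R\ge1$ let $\W_R=\{(B,b):\ \|B\|\le R,\ |b|\le R\}$.

\begin{proposition}\label{pro:key}
Let $Z\subseteq R\Uball\subseteq\R^{n+m}$ be nonempty, compact and convex, and
let $\eps,\ell>0$. With constants depending only on $n$, $m$ and $R$:
\begin{itemize}
\item[(t)] $\vol\{(B,b)\in\W_R:\ |\delta(Z;T_B,b)|\le\eps\}\lesssim\eps$;
\item[(tt)] $\vol\{(B,b)\in\W_R:\ Z\hbox{ is $(\eps,\ell)$-flat for }(T_B,b)\}
\lesssim\eps^2/\ell^2$.
\end{itemize}
\end{proposition}

\begin{proof}
For (t) one may assume $\eps\le1$. If $|\delta(Z;T_B,b)|\le\eps$, then
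$b\in L_{2\eps}(T_BZ+\eps\Uball)$. So (t) follows from (\ref{in:layer}) and
Fubini's theorem. The proof of (tt) takes three steps.

\smallskip
{\it Step 1: a random direction in $\R^{m+1}$.} Let
$\pi:\R^m\times\R\to\R^m$ be the projection and let $e=(0,1)$. For a compact
convex $K\subseteq\R^{m+1}$ with interior points, let $V(K)$ be the set of
$b\in\R^m$ such that
$$
  (b,s),\ (b,s+\ell)\in\capp(K,(u,0),2\eps)
$$
for some $s\in\R$ and some unit vector $u\in\R^m$. This is a compact subset of
$L_{2\eps}(\pi K)$. Let $\rho$ be a Haar distributed orthogonal map of
$\R^{m+1}$. We claim that
\begin{equation}\label{in:step1}
  \E\,\vol V(\rho K)\lesssim(\diam K)^m\,\eps^2/\ell^2.
\end{equation}

Take $\mathcal H$ from Lemma \ref{lem:caps}, with $d=m+1$ and $t=2\eps$. Call
$H\in\mathcal H$ {\it active} if $\ell\rho^{-1}e\in H-H$. The vector
$\rho^{-1}e$ is uniform on the unit sphere, and $H-H$ is star-shaped about $0$.
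So $H$ is active with probability at most
$\vol(H-H)/\vol(\ell\Uball)\lesssim\ell^{-m-1}\vol H$. The expected number of
active sets is therefore $\lesssim(\diam K)^m\eps\,\ell^{-m-1}$.

Every $b\in V(\rho K)$ belongs to $\pi\rho H$ for some active $H$, and hence to
$L_{2\eps}(\pi\rho H)$. By (\ref{in:layer}) in $\R^m$, this layer has volume
$\lesssim\eps\,\ell^{m-1}$. The product of the two bounds is (\ref{in:step1}).

\smallskip
{\it Step 2: a Gaussian operator.} Let $T$ be an $m\times(n+m)$ matrix with
independent standard Gaussian entries. Let $\Phi(T)$ be the set of $b$ such that
$Z$ is $(\eps,\ell)$-flat for $(T,b)$. We claim that
\begin{equation}\label{in:step2}
  \E\,\vol\Phi(T)\lesssim\eps^2/\ell^2\qquad\hbox{for }0<\eps\le4R.
\end{equation}

Append to $T$ an independent standard Gaussian row $g$. Call the resulting
matrix $G$, and set $K_G=GZ+\eps\Uball\subseteq\R^{m+1}$. Fix $T$ and
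$b\in\Phi(T)$. There are $z,z'\in Z[\eps]$ with $|z-z'|\ge\ell$, and a unit
vector $u$ with $\max_{TZ}\ip u\cdot\le\ip ub+\eps$. The points $(b,\ip gz)$ and
$(b,\ip g{z'})$ both lie in $\capp(K_G,(u,0),2\eps)$. With probability at least
$1/4$ in $g$ their distance is at least $\ell$, and then $b\in V(K_G)$. By
Fubini's theorem,
$$
  \E\,\vol\Phi(T)\le4\,\E\,\vol V(K_G).
$$
For $\rho$ independent of $G$, the matrix $\rho G$ has the law of $G$, and
$K_{\rho G}=\rho K_G$. Moreover $\diam K_G\le2R\|G\|+8R$. Applying
(\ref{in:step1}) conditionally on $G$ proves (\ref{in:step2}).

\smallskip
{\it Step 3: the operators $T_B$.} One may assume $\eps\le\ell\le2R$, since (tt)
is trivial otherwise. Let $S$ range over the $m\times m$ matrices with
$\|S-I\|\le1/2$. If $Z$ is $(\eps,\ell)$-flat for $(T_B,b)$, then it is
$(2\eps,\ell)$-flat for $(ST_B,Sb)$. To see this, keep the two points, and
replace the unit vector $u$ attaining $\delta(Z;T_B,b)$ by the normalization of
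$(S^*)^{-1}u$, a vector of length at least $2/3$.

The map
$$
  (S,B,b)\longmapsto(ST_B,\,Sb)=([\,SB,\,-S\,],\,Sb)
$$
is injective, and its Jacobian has absolute value
$|\det S|^{n+1}\ge2^{-m(n+1)}$. For $(B,b)\in\W_R$ the matrices $ST_B$ stay in a
bounded set, on which the Gaussian density is bounded below. So (tt) follows
from (\ref{in:step2}), with $2\eps$ in place of $\eps$, by a change of
variables.
\end{proof}

\subsection{The dimension of the singular sets}

\begin{theorem}[Singular sets of Lipschitz families]\label{thm:metric}
Let $(a_0)$--$(a_2)$ hold and let $\overline{\dim}_BP\le k<\infty$. Then, for
almost every $(B,b)$ and for all $\alpha\in(0,1]$:
\begin{itemize}
\item[(t)] $\dim_H\Delta\le k-1$;
\item[(tt)] $\dim_H\Sing_\alpha\le k-\max\{1,\,2-2\alpha\}$;
\item[(ttt)] if the bound in (tt) is negative, the family is uniformly
$\alpha$-stable.
\end{itemize}
\end{theorem}

\begin{proof}
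It suffices to consider $(B,b)\in\W_R$, where $R\in\N$ is so large that
$R\Uball$ contains all the sets $Z(p)$. Fix $k'>k$ and $\eps_j$-nets
$P_j\subseteq P$ of $\lesssim\eps_j^{-k'}$ points. Since $Z$ is Lipschitz, there
is $\Lambda$ such that, for $(B,b)\in\W_R$ and $d_P(p,p_0)\le\eps$:
\begin{itemize}
\item $|\delta(p)-\delta(p_0)|\le\Lambda\eps$;
\item if $Z(p)$ is $(\eps,\ell)$-flat and $\ell>\Lambda\eps$, then $Z(p_0)$ is
$(\Lambda\eps,\ell-\Lambda\eps)$-flat.
\end{itemize}

Fix $\alpha\in(0,1/2]$. Let $N_j(B,b)$ be the number of $p_0\in P_j$ for which
$Z(p_0)$ is $(\Lambda\eps_j,\eps_j^\alpha/2)$-flat. For large $j$, the set $F_j$
is covered by $N_j$ balls of radius $\eps_j$. By Proposition \ref{pro:key}(tt),
$$
  \int_{\W_R}N_j\lesssim\eps_j^{\,2-2\alpha-k'}.
$$
Hence $\sum_jN_j\eps_j^s<\infty$ almost everywhere, for each
$s>k'-2+2\alpha$. If $s>0$, the points that belong to infinitely many $F_j$ then
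form a set of zero $s$-dimensional Hausdorff measure. If $k'-2+2\alpha<0$, the
choice $s=0$ shows that $F_j$ is empty for large $j$.

Likewise, let $N_j'$ be the number of $p_0\in P_j$ with
$|\delta(p_0)|\le\Lambda\eps_j$. The set $\Delta$ is covered by $N_j'$ balls of
radius $\eps_j$, and $\int_{\W_R}N_j'\lesssim\eps_j^{1-k'}$ by Proposition
\ref{pro:key}(t). So, almost everywhere, $\dim_H\Delta\le k'-1$, and
$\Delta=\varnothing$ if $k'<1$.

Let $k'$ decrease to $k$ along a sequence and apply Lemma \ref{lem:red}. This
gives (t), and it gives (tt) and (ttt) for all $\alpha\ge1/2$ and for all
rational $\alpha<1/2$, outside one null set. For the remaining $\alpha$, use
rational exponents decreasing to $\alpha$.
\end{proof}

By (t) and Remark \ref{rem:DRC}, (DRC) holds on $\dom\Sigma$ off a set of
dimension at most $k-1$. By (tt), the parameters that admit no H\"older exponent
form a set of dimension at most $k-2$. This set contains all the discontinuities
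of $\Sigma$ relative to its domain. By (ttt), uniform stability holds with
$\alpha=1$ if $k<1$, and with every $\alpha<1-k/2$ if $1\le k<2$.

The next two examples show that the matrix $B$ cannot be dispensed with, and
that discontinuities become unavoidable at $k=2$.

\begin{example}\label{ex:flat}
Let $P=[-1,1]$, $A(p)x=x_2$, $Q(p)=\{p\}$ and
$$
  C(p)=\{x\in\R^2:\ |x_1|\le1/2,\ \exp(-1/x_1^2)\le x_2\le1\}.
$$
If $B=0$ and $|b|<1$, then at $p=-b$ the only solution is $0$, and
(\ref{in:erbo}) fails for every $\alpha>0$.
\end{example}

\begin{example}
Let $n=m=1$, $P=[-1,1]^2$, $C(p)=[0,1]$, $A(p)x=p_1x$ and $Q(p)=\{p_2\}$.
Whenever $|B|,|b|<1$, one has $\Sigma(-B,-b)=[0,1]$, while
$\Sigma(-B+t,-b)=\{0\}$ for all small $t\ne0$.
\end{example}

\subsection{Sharpness}

One construction will serve for both main theorems. Let $\Omega=\{0,1\}^\N$. For
$\omega\ne\omega'$ let $i(\omega,\omega')$ be the first index at which they
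differ. The upper density of $I\subseteq\N$ is
$\limsup_{i\to\infty}\#(I\cap[1,i])/i$.

\begin{lemma}[Rotating polygons]\label{lem:poly}
Let either $\kappa=2$ and $\alpha_0\in(0,1/2]$, or $\kappa=1$ and
$\alpha_0\in(1/4,1/2]$. There are a set $I\subseteq\N$ of upper density
$(2-4\alpha_0)/\kappa$ and compact convex sets $K(\omega)$, $\omega\in\Omega$,
with $0\in K(\omega)\subseteq\Uball\subseteq\R^2$, such that:
\begin{itemize}
\item[(t)] $\haus{K(\omega)}{K(\omega')}\lesssim i^{-4}\,2^{-2i/\kappa}$, where
$i=i(\omega,\omega')$;
\item[(tt)] for each unit vector $u\in\R^2$ there is a set
$\Omega_u\subseteq\Omega$, defined by prescribing the digits $\omega_i$ with
$i\in I$, with the following property. If $\omega\in\Omega_u$ and $r\ge0$, then
$\ip u\cdot$ has a unique maximizer $\bar x$ on $K(\omega)+r\Uball$, and this set
contains points $x_j\ne\bar x$, converging to $\bar x$, with
$$
  \frac{|x_j-\bar x|}{\ip u{\bar x-x_j}^{\alpha}}\longrightarrow\infty,
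  \qquad\forall\alpha>\alpha_0.
$$
\end{itemize}
\end{lemma}

\begin{proof}
Put $a_j=(j+j_0)!$ and $w_j=\lceil a_j/\alpha_0\rceil+1>2a_j$. Let $\sigma_j=0$
if $\kappa=2$, and $\sigma_j=\lceil w_j/2\rceil$ if $\kappa=1$. Let $I_j$ be the
set of integers in $(2a_j-\sigma_j,\,w_j-\sigma_j]$. For large $j_0$ these are
disjoint blocks of positive integers; when $\kappa=1$ this uses $\alpha_0>1/4$.
Since $a_{j-1}/a_j\to0$, the set $I=\bigcup_jI_j$ has upper density
$$
  \lim_j\frac{w_j-2a_j}{w_j-\sigma_j}=\frac{2-4\alpha_0}\kappa.
$$

Fix a regular polygon with $2^{a_j}$ sides inscribed in the unit circle, and let
$\Pi_j(\theta)$ be its rotation by the angle $\theta$. Define
$$
  \theta_j(\omega)=2\pi\sum_{i\in I_j}\omega_i\,2^{a_j-\sigma_j-i},
  \qquad K(\omega)=\sum_{j\ge1}a_j^{-5}\,\Pi_j(\theta_j(\omega)),
$$
where the second sum is a Minkowski sum. Clearly
$0\in K(\omega)\subseteq\Uball$.

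As a function of the angle, the support function of $\Pi_j(0)$ has slope at most
$\sin(\pi2^{-a_j})$. Hence
$\haus{\Pi_j(\theta)}{\Pi_j(\theta')}\le\pi2^{-a_j}|\theta-\theta'|$. Let
$i=i(\omega,\omega')$. Then
$|\theta_j(\omega)-\theta_j(\omega')|\le4\pi\,2^{a_j-\sigma_j-i}$, and the
difference vanishes unless $i\le w_j-\sigma_j$. So
$$
  \haus{K(\omega)}{K(\omega')}\lesssim
  \sum_{j:\ w_j-\sigma_j\ge i}a_j^{-5}\,2^{-\sigma_j-i}.
$$
In this sum $a_j\gtrsim i$, and $\sigma_j\ge i$ if $\kappa=1$. This proves (t).

As the digits in $I_j$ vary, $\theta_j$ runs through all multiples of
$\eta_j=2\pi\,2^{a_j-w_j}$ in $[0,2\pi\,2^{-a_j})$. They can therefore be
prescribed so that the outer normal to some edge of $\Pi_j(\theta_j)$ makes an
angle in $(0,\eta_j]$ with $u$. Doing this for every $j$ defines $\Omega_u$.
Consecutive edge normals make an angle of at least $2\eta_j$. So $\ip u\cdot$ is
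maximized on the polygon only at one endpoint $v_j$ of that edge. The other
endpoint $v_j'$ satisfies
$$
  |v_j-v_j'|=2\sin(\pi2^{-a_j})\ge2^{-a_j},\qquad
  0<\ip u{v_j-v_j'}\le\eta_j|v_j-v_j'|\lesssim2^{-a_j/\alpha_0}.
$$
The unique maximizer on $K(\omega)+r\Uball$ is $\bar x=\sum_ja_j^{-5}v_j+ru$.
For $x_j=\bar x+a_j^{-5}(v_j'-v_j)$, the ratio in (tt) is
$\gtrsim a_j^{-5}\,2^{a_j(\alpha/\alpha_0-1)}$, which tends to infinity.
\end{proof}

In the sharpness results $n=2$ and $m=1$. The operator $B$ is identified with a
vector of $\R^2$, and
$$
  \mathcal U=\{(B,b):\ 0<|B|<1,\ |b|<1\}.
$$

\begin{theorem}[Sharpness for Lipschitz families]\label{thm:sharpmetric}
Let $\alpha_0\in(0,1/2]$ and let $k\ge2-2\alpha_0$ be real. There is a family
satisfying $(a_0)$--$(a_2)$, with $\overline{\dim}_BP\le k$, such that
$$
  \dim_H\Sing_\alpha\ge k-2+2\alpha_0,\qquad
  \forall(B,b)\in\mathcal U,\quad\forall\alpha\in(\alpha_0,1].
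$$
In particular, $\Sing_\alpha\ne\varnothing$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:poly} with $\kappa=2$. Give
$\Omega_0=\{\omega:\omega_i=0\hbox{ for }i\notin I\}$ the metric
$2^{-i(\omega,\omega')}$. Its upper box dimension is the upper density of $I$,
namely $1-2\alpha_0$, and $K$ is Lipschitz on it. Let $X$ be a nonempty compact
metric space whose Hausdorff and box dimensions both equal $k-2+2\alpha_0$, for
instance a point or a self-similar set. On $P=\Omega_0\times[-2,2]\times X$
define
$$
  C(\omega,s,\zeta)=K(\omega),\qquad Q(\omega,s,\zeta)=\{s\},\qquad A=0.
$$
Given $(B,b)\in\mathcal U$, let $u=B/|B|$ and $\omega\in\Omega_0\cap\Omega_u$.
Take $\bar x$ and $x_j$ from the lemma, with $r=0$, and put $s=B\bar x-b$. For
every $\zeta\in X$, the parameter $p=(\omega,s,\zeta)$ has
$\Sigma(p)=\{\bar x\}$ and $\nu(p,x_j)=|B|\ip u{\bar x-x_j}\to0$. So
(\ref{in:erbo}) fails at $p$ for all $\alpha>\alpha_0$. So does (\ref{in:hold}),
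because $x_j\in\Sigma(\omega,Bx_j-b,\zeta)$. Thus $\Sing_\alpha$ contains a copy
of $X$.
\end{proof}

Letting $\alpha_0$ approach $\min\{\alpha,1/2\}$ shows that the bound in Theorem
\ref{thm:metric}(tt) cannot be lowered whenever it is positive. The choice
$\alpha_0=1-k/2$ shows that, for $1\le k<2$, no exponent above $1-k/2$ can be
guaranteed, even with a constant depending on $p$.

\subsection{Consequences for approximate solution methods}

The following consequences of an error bound are standard (cf.\
\cite{BoLiYa,LiuLou}). They are recorded because the main theorems make them
available for arbitrary compact convex data at degenerate parameters. Write
${\rm P}_S$ for the projection onto a closed convex set $S$.

\begin{corollary}\label{cor:rates}
Let $\alpha\in(0,1)$, $p\in\dom\Sigma\setminus\Sing_\alpha$ and
$\tilde A=A(p)+B$.
\begin{itemize}
\item[(t)] Let $C(p)\subseteq C'\subseteq C(p)+\eta\Uball$ and
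$Q(p)\subseteq Q'\subseteq Q(p)+\eta\Uball$, with $\eta\le1$. Then
$\Sigma'=\{x\in C':\tilde Ax\in Q'+b\}$ satisfies
$\haus{\Sigma'}{\Sigma(p)}\lesssim\eta^\alpha$.
\item[(tt)] Let $\gamma>0$ satisfy $\gamma\|\tilde A\|^2\le1$, and let
$x_0\in C(p)$. The iterates of the CQ algorithm \cite{Byrne},
$$
  x_{j+1}={\rm P}_{C(p)}(x_j-\gamma\tilde A^*r_j),\qquad
  r_j=\tilde Ax_j-{\rm P}_{Q(p)+b}(\tilde Ax_j),
$$
converge to some $x_\infty\in\Sigma(p)$, with
$|x_j-x_\infty|\lesssim j^{-\alpha/(2-2\alpha)}$.
\end{itemize}
If the family is uniformly $\alpha$-stable and $\gamma$ is fixed, the constants
do not depend on $p$.
\end{corollary}

\begin{proof}
For (t), note that $\Sigma(p)\subseteq\Sigma'$ and $\nu(p,\cdot)\le2\eta$ on
$\Sigma'$, and apply (\ref{in:erbo}).

For (tt), each $x\in\Sigma(p)$ satisfies
$\ip{r_j}{\tilde A(x_j-x)}\ge|r_j|^2$. Hence
$$
  |x_{j+1}-x|^2\le|x_j-x|^2-\gamma|r_j|^2.
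$$
Put $t_j=\dist{x_j}{\Sigma(p)}^2$. The numbers $|r_j|=\nu(p,x_j)$ are bounded,
so (\ref{in:erbo}) gives $t_{j+1}\le t_j-c\,t_j^{1/\alpha}$ for some $c>0$. As
long as $t_{j+1}>0$, convexity of $t\mapsto t^{1-1/\alpha}$ yields
$t_{j+1}^{1-1/\alpha}\ge t_j^{1-1/\alpha}+c(1/\alpha-1)$. Therefore
$t_j\lesssim j^{-\alpha/(1-\alpha)}$. The displayed inequality also gives
$|x_i-x_j|\le2\sqrt{t_j}$ for $i\ge j$, and (tt) follows.
\end{proof}

By \cite{Dudley}, the sets $C'$ and $Q'$ can be chosen as polytopes with at most
$J$ facets and $\eta\lesssim J^{-2/(d-1)}$, where $d=\max\{n,m,2\}$. The
polyhedral solution sets then converge at the rate $J^{-2\alpha/(d-1)}$. For
almost every $(B,b)$, this answers the approximation question of \cite{Uder26}
for outer approximations, at all solvable parameters outside a set of the
dimension given in Theorem \ref{thm:metric}.

\section{A stronger result under convex dependence on the parameter}\label{Sect:4}

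A family satisfying $(a_0)$--$(a_2)$ will be called {\it convex} if $P$ is a
compact convex subset of $\R^k$, $k\in\N$, the multifunctions $C$ and $Q$ are
convex, and $A$ does not depend on $p$. This is the type of dependence treated
in \cite[Section 4]{Uder26}, since a term linear in $p$ can be absorbed into
$Q$. For such a family, $Z$ has a compact convex graph.

\subsection{The dimension of the singular sets}

\begin{theorem}[Singular sets of convex families]\label{thm:convex}
Let a convex family with $P\subseteq\R^k$ be given. Then, for almost every
$(B,b)$ and for all $\alpha\in(0,1]$:
\begin{itemize}
\item[(t)] $\dim_H\Sing_\alpha\le k-\max\{1,\,3-4\alpha\}$;
\item[(tt)] if this bound is negative, the family is uniformly $\alpha$-stable.
\end{itemize}
\end{theorem}

\begin{proof}
The case $\alpha\ge1/2$ is contained in Theorem \ref{thm:metric}. As in the
proof of that theorem, it suffices to treat one $\alpha<1/2$ and pairs
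$(B,b)\in\W_R$, where $R\Uball$ contains the compact convex set
$Z(P)=\bigcup_{p\in P}Z(p)$. After discarding a null set, one may assume that
\begin{equation}\label{eq:notbd}
  b\notin\bd(T_BZ(P)).
\end{equation}

{\it Step 1: the thickened family.} For $q\in P+\Uball$ define
$$
  \widetilde Z(q)=\bigcup\{Z(p):\ p\in P,\ |p-q|\le1\}.
$$
This set is nonempty, compact and convex, because it is a projection of the part
of the graph of $Z$ lying over a ball. (Adding a unit ball to control curvature
is a device borrowed from polytope approximation \cite{Dudley,BroIva}. Here it
is used in the parameter only.) Choose $\Lambda$ such that the functions
$$
  \varphi_u(p)=\max_{z\in Z(p)}\ip u{T_Bz-b},\qquad |u|=1,\quad(B,b)\in\W_R,
$$
are all $\Lambda$-Lipschitz on $P$. They are concave, by convexity of $Z$. Put
$$
  \widetilde F_j=\{q\in P+\Uball:\ \widetilde Z(q)\hbox{ is
  $((1+\Lambda)\eps_j,\eps_j^\alpha)$-flat for }(T_B,b)\}.
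$$
The condition $q\in\widetilde F_j$ is Borel in $(q,B,b)$, since $\widetilde Z$
has a compact graph. Proposition \ref{pro:key}(tt), applied for each $q$, and
Fubini's theorem give
\begin{equation}\label{in:volF}
  \int_{\W_R}\vol\widetilde F_j\lesssim\eps_j^{\,2-2\alpha}.
\end{equation}

{\it Step 2: each point of $F_j$ produces a cap in $\widetilde F_j$.} Let
$p\in F_j$, and choose $u$ with $\varphi_u(p)=\delta(p)\le\eps_j$. The function
$y\mapsto\max_{p'\in P}[\varphi_u(p')-\Lambda|y-p'|]$ is a concave
$\Lambda$-Lipschitz extension of $\varphi_u$ to $\R^k$. Write one of its
supergradients at $p$ as $-\lambda e_p$, with $|e_p|=1$ and
$0\le\lambda\le\Lambda$. Then
\begin{equation}\label{in:super}
  \varphi_u(p')\le\delta(p)-\lambda\ip{e_p}{p'-p},\qquad\forall p'\in P.
\end{equation}
Consider the spherical cap
$$
  \Gamma(p)=\{q\in\R^k:\ |q-p|\le1,\ \ip{e_p}{q-p}\ge1-\eps_j\}.
$$
It has volume $\gtrsim\eps_j^{(k+1)/2}$ and lies within distance
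$\sqrt{2\eps_j}$ of $p+e_p$.

Let $q\in\Gamma(p)$. Every $p'\in P$ with $|p'-q|\le1$ satisfies
$\ip{e_p}{p'-p}\ge-\eps_j$. By (\ref{in:super}),
$\varphi_u(p')\le(1+\Lambda)\eps_j$ for all such $p'$. Hence
$\delta(\widetilde Z(q);T_B,b)\le(1+\Lambda)\eps_j$. Moreover
$\widetilde Z(q)\supseteq Z(p)$, so the two points that witness the flatness of
$Z(p)$ also serve for $\widetilde Z(q)$. Therefore
\begin{equation}\label{in:capinF}
  \Gamma(p)\subseteq\widetilde F_j,\qquad\forall p\in F_j.
\end{equation}

{\it Step 3: separated degenerate parameters produce disjoint caps.} Let
$p\in\Delta\cap F_j$. Then $\lambda>0$. Otherwise (\ref{in:super}) would give
$\varphi_u\le0$ on $P$, and $b\in T_BZ(p)$ would be a boundary point of
$T_BZ(P)$, contrary to (\ref{eq:notbd}). Since $\varphi_u\ge0$ on $\dom\Sigma$,
inequality (\ref{in:super}) now shows that $\ip{e_p}{p'-p}\le0$ for all
$p'\in\dom\Sigma$. For $p,p'\in\Delta\cap F_j$ it follows that
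$\ip{e_p-e_{p'}}{p-p'}\ge0$, and so
$$
  |(p+e_p)-(p'+e_{p'})|\ge|p-p'|.
$$
Thus $\Gamma(p)$ and $\Gamma(p')$ are disjoint whenever
$|p-p'|>3\sqrt{\eps_j}$.

\smallskip
{\it Step 4: counting.} Put $r_j=\sqrt{\eps_j}$ and
$N_j=\eps_j^{-(k+1)/2}\vol\widetilde F_j$. By (\ref{in:volF}),
$$
  \int_{\W_R}N_j\lesssim r_j^{\,-(k-3+4\alpha)}.
$$
Hence $\sum_jN_jr_j^s<\infty$ almost everywhere, for each $s>k-3+4\alpha$.

If $k-3+4\alpha<0$, the choice $s=0$ gives $N_j\to0$. By (\ref{in:capinF}),
$F_j\ne\varnothing$ forces $N_j\gtrsim1$. So $F_j$ is empty for large $j$, and
Lemma \ref{lem:red}(tt) proves both assertions in this case.

Otherwise, take a maximal subset of $\Delta\cap F_j$ with mutual distances
greater than $3r_j$. By (\ref{in:capinF}) and Step 3 it has $\lesssim N_j$
points. So $\Delta\cap F_j$ is covered by $\lesssim N_j$ balls of radius $3r_j$.
By Lemma \ref{lem:red}(t), $\Sing_\alpha$ has zero $s$-dimensional Hausdorff
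measure. Letting $s$ decrease to $k-3+4\alpha$ along a sequence completes the
proof.
\end{proof}

\subsection{Sharpness}

The passage from Lipschitz to convex examples rests on the following extension
lemma.

\begin{lemma}\label{lem:ext}
Let $\kappa\le3$ and let $Y\subseteq[0,1]^\kappa$ be compact. Let
$K(y)\subseteq\R^2$, $y\in Y$, be compact convex sets containing $0$, with
$\haus{K(y)}{K(y')}\le\lambda|y-y'|^2$ for some $\lambda>0$. Then there is a
convex Lipschitz multifunction $C_0:[0,1]^\kappa\rightrightarrows\R^2$, with
nonempty compact values, such that
$$
  C_0(y)=K(y)+\lambda(12-|y|^2)\Uball,\qquad\forall y\in Y.
$$
\end{lemma}

\begin{proof}
Define $C_0$ on $[-1,2]^\kappa$ by taking as its graph the convex hull of the
compact set
$$
  \bigl([-1,2]^\kappa\times\{0\}\bigr)\ \cup\
  \bigcup_{y\in Y}\{y\}\times\bigl(K(y)+\lambda(12-|y|^2)\Uball\bigr).
$$
Fix $y\in Y$ and a unit vector $u$. The function
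$$
  f(y')=\max_{K(y)}\ip u\cdot+\lambda\,(12-|y'|^2+|y'-y|^2)
$$
is affine, and it is nonnegative on $[-1,2]^\kappa$. Together with the
hypothesis on $K$, this shows that $\ip ux\le f(y')$ at every point $(y',x)$ of
the generating set, and hence of its convex hull. Taking $y'=y$ and varying $u$
gives the stated formula. The functions $y\mapsto\max_{C_0(y)}\ip u\cdot$ are
concave and uniformly bounded on $[-1,2]^\kappa$. They are therefore uniformly
Lipschitz on $[0,1]^\kappa$, which means that $C_0$ is Lipschitz there.
\end{proof}

\begin{theorem}[Sharpness for convex families]\label{thm:sharpconvex}
Let $\alpha_0\in(0,1/2]$ and let $k>3-4\alpha_0$ be an integer. There is a
convex family, with $P$ a box in $\R^k$, such that
$$
  \dim_H\Sing_\alpha\ge k-3+4\alpha_0,\qquad
  \forall(B,b)\in\mathcal U,\quad\forall\alpha\in(\alpha_0,1].
$$
\end{theorem}

\begin{proof}
Let $\kappa=2$ if $k\ge3$. Let $\kappa=1$ if $k=2$, in which case
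$\alpha_0>1/4$. Take $I$ and $K$ from Lemma \ref{lem:poly}, and define
$y:\Omega\to[0,1]^\kappa$ by
$$
  y(\omega)=\sum_{l\ge1}\frac{2^{-l}}l\,
  (\omega_{\kappa(l-1)+1},\dots,\omega_{\kappa l}).
$$
Let $i=i(\omega,\omega')$ and $l=\lceil i/\kappa\rceil$. The coordinate that
contains the digit $\omega_i$ gives
\begin{equation}\label{in:gap}
  |y(\omega)-y(\omega')|\ge\frac{2^{-l}}l-\sum_{h>l}\frac{2^{-h}}h
  \ge\frac{2^{-l}}{l(l+1)}.
\end{equation}
So $y$ is injective, and Lemma \ref{lem:poly}(t) yields
$\haus{K(\omega)}{K(\omega')}\lesssim|y(\omega)-y(\omega')|^2$. Let $C_0$ be
given by Lemma \ref{lem:ext} with $Y=y(\Omega)$. On
$P=[0,1]^\kappa\times[-L,L]\times[0,1]^{k-\kappa-1}$ define the convex family
$$
  C(y,s,\zeta)=C_0(y),\qquad Q(y,s,\zeta)=\{s\},\qquad A=0,
$$
where $L$ is so large that $(L-1)\Uball$ contains all the values of $C_0$.

Let $(B,b)\in\mathcal U$, $u=B/|B|$ and $\omega\in\Omega_u$. The set
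$C_0(y(\omega))$ has the form $K(\omega)+r\Uball$, so Lemma \ref{lem:poly}(tt)
applies to it. As in the proof of Theorem \ref{thm:sharpmetric}, the parameter
$(y(\omega),B\bar x-b,\zeta)$ lies in $\Sing_\alpha$ for all $\zeta$ and all
$\alpha>\alpha_0$. A coordinate projection of $\Sing_\alpha$ therefore contains
$y(\Omega_u)\times[0,1]^{k-\kappa-1}$.

It remains to estimate $\dim_Hy(\Omega_u)$. Let the digits outside $I$ be
independent and uniform, and let $\mu$ be the image under $y$ of the resulting
probability measure on $\Omega_u$. By (\ref{in:gap}), on the preimage of a set
of diameter less than $2^{-l}/(l(l+1))$ the first $\kappa l$ digits are
constant. At least $l(\kappa-2+4\alpha_0-o(1))$ of their indices lie outside
$I$. So such a set has $\mu$-measure at most
$2^{-l(\kappa-2+4\alpha_0-o(1))}$. The mass distribution principle gives
$\dim_Hy(\Omega_u)\ge\kappa-2+4\alpha_0$. Consequently
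$$
  \dim_H\Sing_\alpha\ge(\kappa-2+4\alpha_0)+(k-\kappa-1)=k-3+4\alpha_0,
$$
as required.
\end{proof}

Thus the bound in Theorem \ref{thm:convex}(t) cannot be lowered whenever it is
positive. The critical exponent for uniform stability is exactly $1/4$ when
$k=2$, and no positive exponent can be guaranteed when $k\ge3$. When $k=1$ it is
$1/2$, as one sees by translating a line across a disc.

\section{Conclusions}

After one generic affine perturbation, the stability of a Lipschitz family of
split feasibility problems is controlled by the dimension of its parameter
space. The H\"older exponent $\alpha$ can fail only in codimension
$\max\{1,2-2\alpha\}$, or $\max\{1,3-4\alpha\}$ under convex dependence. These
codimensions are optimal already for a planar convex set cut by a line. They
describe the part of the solvability region that a regularity condition such as
(DRC) cannot reach, and they give convergence rates there for standard solution
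methods.

The results concern almost every perturbation, and they do not certify a
prescribed one. They are also finite-dimensional: the exponents are independent
of $n$ and $m$, but the constants are not. Their extension to the Banach space
setting of \cite{Uder26} remains open.

\begin{thebibliography}{99}

\bibitem{BarLar} B\'ar\'any, I., Larman, D.G.: Convex bodies, economic cap
coverings, random polytopes. Mathematika 35, 274--291 (1988)

\bibitem{BoLiYa} Borwein, J.M., Li, G., Yao, L.: Analysis of the convergence
rate for the cyclic projection algorithm applied to basic semialgebraic convex
sets. SIAM J. Optim. 24, 498--527 (2014)

\bibitem{BroIva} Bronshtein, E.M., Ivanov, L.D.: The approximation of convex
sets by polyhedra. Siberian Math. J. 16, 852--853 (1975)

\bibitem{Byrne} Byrne, C.: Iterative oblique projection onto convex sets and the
split feasibility problem. Inverse Problems 18, 441--453 (2002)

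\bibitem{CenElf} Censor, Y., Elfving, T.: A multiprojection algorithm using
Bregman projections in a product space. Numer. Algorithms 8, 221--239 (1994)

\bibitem{DonRoc} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and
Solution Mappings, 2nd edn. Springer, New York (2014)

\bibitem{DrIoLe} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Transversality and
alternating projections for nonconvex sets. Found. Comput. Math. 15, 1637--1651
(2015)

\bibitem{Dudley} Dudley, R.M.: Metric entropy of some classes of sets with
differentiable boundaries. J. Approx. Theory 10, 227--236 (1974)

\bibitem{EwLaRo} Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the
line segments and of the $r$-dimensional balls on the boundary of a convex body
in Euclidean space. Mathematika 17, 1--20 (1970)

\bibitem{Falc} Falconer, K.: Fractal Geometry, 3rd edn. Wiley, Chichester (2014)

\bibitem{HunKal} Hunt, B.R., Kaloshin, V.Yu.: Regularity of embeddings of
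infinite-dimensional fractal sets into finite-dimensional spaces. Nonlinearity
12, 1263--1275 (1999)

\bibitem{HuXuYe} Huong, V.T., Xu, H.-K., Yen, N.D.: Stability analysis of split
equality and split feasibility problems. arXiv:2410.16856 (2024)

\bibitem{Jott} Jottrand, L.: Shadow Boundaries of Convex Bodies. PhD thesis,
University College London (2012)

\bibitem{LiLoPo} Lindstrom, S.B., Louren\c{c}o, B.F., Pong, T.K.: Optimal error
bounds in the absence of constraint qualifications with applications to the
$p$-cones and beyond. arXiv:2109.11729 (2021)

\bibitem{LiuLou} Liu, T., Louren\c{c}o, B.F.: Convergence analysis under
consistent error bounds. arXiv:2008.12968 (2020)

\bibitem{Robi} Robinson, S.M.: An application of error bounds for convex
programming in a linear space. SIAM J. Control 13, 271--273 (1975)

\bibitem{Schn} Schneider, R.: Convex Bodies: The Brunn--Minkowski Theory, 2nd
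edn. Cambridge University Press, Cambridge (2014)

\bibitem{Sturm} Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM
J. Optim. 10, 1228--1248 (2000)

\bibitem{Uder26} Uderzo, A.: On Lipschitzian properties of multifunctions
defined implicitly by ``split'' feasibility problems. arXiv:2603.29703 (2026)

\bibitem{Uder26b} Uderzo, A.: First-order approximations of multifunctions
defined implicitly by ``split'' feasibility problems with applications to
optimization. arXiv:2608.28319 (2026)

\bibitem{Whit} Whitney, H.: A function not constant on a connected set of
critical points. Duke Math. J. 1, 514--517 (1935)

\bibitem{Yomdin} Yomdin, Y.: The geometry of critical and near-critical values
of differentiable mappings. Math. Ann. 264, 495--515 (1983)

\end{thebibliography}

\end{document}
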